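\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}
\newcommand\dd{\mathbf{d}}
\newcommand\ch{\mathcal{H}}
\newcommand\FS{\Sigma^*}
\newcommand\N{\mathbb{N}}
\newcommand\ceil[1]{\lceil#1\rceil}

\title{A Direct Proof of Randomness Conservation over\\
Convergent Algorithms, with a Correction for Divergent Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein's conservation theorem states that a limit computable function raises the randomness deficiency of a string, with respect to a semicomputable semi-measure, by at most the information the halting sequence has about that string, plus a constant. We prove this from the definition of prefix complexity, with one explicit code, for all algorithms whose output eventually stops changing on every input. Epstein's definition also admits algorithms that rewrite their output forever on some inputs. We show that the theorem is false in that generality. For such algorithms, the same code gives the inequality with an additional term, at most logarithmic in the deficiency of the output. This term is optimal to first order.
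\end{abstract}

\section{Introduction}

A distribution $p$ offers each string $x$ a code of about $-\log p(x)$ bits. The deficiency of randomness, $\dd_p(x)=\ceil{-\log p(x)}-\K(x)$, counts the bits saved by using a shortest program for $x$ instead. A function $B$ carries $p$ to its image $Bp(y)=\sum_{B(z)=y}p(z)$, and a conservation inequality bounds the deficiency of $B(x)$ under $Bp$ by that of $x$ under $p$.

For computable $p$ and total recursive $B$, deficiency grows by at most a constant. The main theorem of Epstein~\cite[Theorem 1]{Epstein13} concerns semicomputable semi-measures $p$ and limit computable $B$, whose algorithms may revise their output and need not halt. It states that
\begin{equation}\label{main}
\dd_{Bp}(B(x))\le \dd_p(x)+\I(x;\ch)+O_{B,p}(1),
\end{equation}
where $\I(x;\ch)=\K(x)-\K(x|\ch)$ and $\ch$ is the halting sequence.

The term $\K(x)$ cancels on the right side of~\eqref{main}, so all that is needed is a short program for $x$ with oracle $\ch$. This article writes one down. Lay the preimages of $y=B(x)$ end to end, as intervals whose lengths are about their probabilities, and name each one by its binary position. If $Bp(y)\le 2^{-k}$, then every name starts with $k$ zeros, and these can be left out. This proves~\eqref{main} for every \emph{convergent} $B$, that is, whenever the output settles on all inputs (Theorem~\ref{cons}). Convergent functions include all partial recursive functions and all total functions computable in the limit in the usual sense.

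However, the definition in~\cite{Epstein13} also allows the output to change forever on some inputs. Inequality~\eqref{main} cannot be proved for this larger class, because it is false there, even for a computable measure $p$ (Theorem~\ref{tight}). Our code shows that it becomes true once $\K(d)$ is added to the right side, where $d=\dd_{Bp}(B(x))$ (Theorem~\ref{general}). The counterexample matches this correction up to $O(\log\log d)$.

\section{Conventions}

We write $\FS$ for the set of finite binary strings and $\|x\|$ for the length of $x$. Logarithms are binary and $0\in\N$. The empty string $\perp$ signifies the absence of output; sums and searches over inputs omit it. Integers and pairs are coded as strings. Subscripts of $O(1)$ list what the constant depends on.

Fix a universal prefix-free oracle machine, and let $\ch$ be the characteristic sequence of its domain when run without an oracle. $\K(x)$ and $\K(x|\ch)$ are the lengths of the shortest programs for $x$, without and with the oracle $\ch$. Universality means that $\K(M(q)|\ch)\le\|q\|+O_M(1)$ for each partial $\ch$-computable $M$ with prefix-free domain, and likewise without the oracle. In particular, for partial $\ch$-computable $f$,
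\[
\K(f(x)|\ch)\le\K(x|\ch)+O_f(1)\le\K(x)+O_f(1).
\]

A semi-measure is a nonnegative function $p$ on strings with $\sum_x p(x)\le1$. It is semicomputable if the relation $p(x)>r$ is enumerable for rational $r$. Then $\ch$ decides this relation, and so computes $p(x)$ to any precision. The same holds for the total mass $\sum_xp(x)$. As in~\cite{Epstein13}, $\dd_p(\perp)=0$. For $x\ne\perp$ we put
\[
\dd_p(x|\ch)=\ceil{-\log p(x)}-\K(x|\ch)=\dd_p(x)+\I(x;\ch).
\]

Following~\cite{Epstein13}, $B:\FS\to\FS$ is \emph{limit computable} if some machine behaves as follows on each input $x$. Either its output tape changes finitely often and finally holds $B(x)$, or the tape changes forever and $B(x)=\perp$.\footnote{Theorem 1 of~\cite{Epstein13} is printed with infinite sequences in the codomain, but limit computability and $\dd$ are defined there for finite values only.} We call $B$ \emph{convergent} if the machine can be chosen so that the second case never occurs. A partial recursive function is convergent, since its machine can leave the tape empty until it has the answer.

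Ask $\ch$, for $s=0,1,2,\dots$, whether the tape changes after step $s$, and read the tape at the first negative answer. This shows that the relation $B(x)=y\ne\perp$ is always $\ch$-enumerable, and that a convergent $B$ is $\ch$-computable.

We take $B(\perp)=\perp$. Inequality~\eqref{main} is trivial when $x=\perp$ or $p(x)=0$, so in what follows $x\ne\perp$ and $p(x)>0$.

\section{Related Work}

Conservation inequalities are due to Levin~\cite{Levin74,Levin84}; see also~\cite{Gacs21,BHS16}. The proof of~\eqref{main} in~\cite{Epstein13} forms the test
\[
t(x)=\frac{\m(B(x))\,p(x)}{\m(x)\,Bp(B(x))},
\]
where $\m$ is the universal semi-measure. It uses the coding theorem with and without the oracle, the $\ch$-computability of $\m$, and the maximality of $2^{\I(x;\ch)}$ among $\ch$-semicomputable $\m$-tests. It also asserts that $t$ is $\ch$-computable, which is the step that can fail when $B$ is not convergent. The simplest related argument we know is that of Vereshchagin and Shen~\cite[Proposition 3]{VS16}, for total recursive maps and finite distributions. It too rests on $\m$ and the coding theorem, and to adapt it to~\eqref{main} one must still compute $Bp$ from $\ch$. The proof below includes that computation, and needs no tests, no universal semi-measure and no coding theorem.

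Our ingredients are classical. Coding by consecutive intervals goes back to Shannon~\cite{Shannon48} and to Gilbert and Moore~\cite{GM59}, and it is one step in the proof of the coding theorem in~\cite{LV08}. Describing a string by a set and a position in that set is the two-part code of algorithmic statistics. The difference between enumerating a set and knowing its size is studied there by G\'acs, Tromp and Vit\'anyi~\cite{GTV01}. The term $\K(d)$ is of the same kind as the known gap between probability-bounded and expectation-bounded tests~\cite{BGHRS11}, and Theorem~\ref{tight} uses the familiar conflict between a divergent series and Kraft's inequality. The term $\I(x;\ch)$ was shown to be necessary in~\cite[Theorem 2]{Epstein13}, by adapting a construction from~\cite{BHPS13}. We know of no earlier counterexample to~\eqref{main}.

\section{Randomness Conservation}
\label{sec:rand}

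Both of our upper bounds come from one observation: an output of probability at most $2^{-k}$ saves $k$ bits in the description of each of its preimages.

\begin{prp}\label{code}
Let $B$ be limit computable and let $p$ be a semicomputable semi-measure. If $B(x)=y\ne\perp$, $k\in\N$ and $Bp(y)\le2^{-k}$, then
\[
k-\K(y,k|\ch)\le\dd_p(x|\ch)+O_{B,p}(1).
\]
\end{prp}

\begin{proof}
Given $y$ and $\ch$, enumerate without repetition the strings $z$ with $B(z)=y$ and $p(z)>0$. For each $z$, find the least $n$ with $2^{-n}<p(z)$, and lay half-open intervals of these lengths $2^{-n}$ end to end, starting at $0$. The interval of $z$ contains a binary interval $[0.w,\,0.w+2^{-\|w\|})$ with $\|w\|=n+1\le 2-\log p(z)$. Let the leftmost such $w$ be the name of $z$. The intervals are disjoint, so no name is a prefix of another. They lie in $[0,2^{-k})$, so every name begins with $k$ zeros.

Describe $x$ by a shortest $\ch$-program for $(y,k)$, followed by the name of $x$ without these $k$ zeros. The decoder runs the program, restores the zeros, and generates the names for $y$ until one matches. Its domain is prefix-free, so $\K(x|\ch)\le\K(y,k|\ch)-\log p(x)-k+O_{B,p}(1)$.
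\end{proof}

For convergent $B$ the number $k$ costs nothing, because the oracle can find it from $y$.

\begin{thm}\label{cons}
For convergent limit computable $B$ and semicomputable semi-measure $p$, every $x\in\FS$ satisfies $\dd_{Bp}(B(x))\le\dd_p(x)+\I(x;\ch)+O_{B,p}(1)$.
\end{thm}

\begin{proof}
Suppose $y=B(x)\ne\perp$, so that $Bp(y)>0$. Since $\ch$ computes $p$ and its total mass, it can find, for any rational $\varepsilon>0$, a finite set outside of which $p$ has mass less than $\varepsilon$. Evaluating $B$ on that set gives $Bp(y)$ to within $\varepsilon$. Continuing until $Bp(y)$ is known to a factor of $2$, the oracle obtains from $y$ a number $k\in\N$ with $Bp(y)\le2^{-k}\le4Bp(y)$. Hence $\K(y,k|\ch)\le\K(y)+O_{B,p}(1)$, and by Proposition~\ref{code},
\[
\dd_{Bp}(y)\le k-\K(y,k|\ch)+O_{B,p}(1)\le\dd_p(x|\ch)+O_{B,p}(1).
\]
If $B(x)=\perp$, the claim is $0\le\dd_p(x|\ch)+O_p(1)$. This is Proposition~\ref{code} with $k=0$, for a function that is constant on nonempty strings.
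\end{proof}

\begin{rmk}
Using $\K(y|\ch)$ in place of $\K(y)$, the same proof gives the stronger bound $\dd_{Bp}(y)+\I(y;\ch)\le\dd_p(x)+\I(x;\ch)+O_{B,p}(1)$ for convergent $B$ and $y=B(x)$.
\end{rmk}

\begin{rmk}
Convergence was used only to compute $Bp(y)$. So~\eqref{main} holds for every limit computable $B$ and semicomputable $p$ such that $\ch$ computes $Bp$ on its support. This includes machines with a write-only output tape that may print forever, since two queries to $\ch$ decide whether the output is exactly $y$. It also includes every pair $B,p$ for which the test $t$ is $\ch$-computable, as the proof in~\cite{Epstein13} requires. Indeed, given $y$, the oracle can find some $z$ with $B(z)=y$ and $p(z)>0$, and recover $Bp(y)$ from $t(z)$.
\end{rmk}

\section{Divergent Algorithms}
\label{sec:div}

When the output may change forever, $\ch$ can in general approximate $Bp(y)$ only from below, and $k$ has to be supplied. Theorem~\ref{general} bounds the cost by $\K(d)$, which is at most $\log d+O(\log\log d)$ for large $d$. Thus the qualitative conclusion of~\cite{Epstein13} survives: upper bounds on $\dd_p(x)$ and $\I(x;\ch)$ give an upper bound on $\dd_{Bp}(B(x))$. Theorem~\ref{tight} shows that the cost cannot be avoided. Its function keeps enlarging a preimage until the newest element has no short description.

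\begin{thm}\label{general}
Let $B$ be limit computable and let $p$ be a semicomputable semi-measure. For all $x\ne\perp$ with $p(x)>0$, the deficiency $d=\dd_{Bp}(B(x))$ satisfies
\[
d\le\dd_p(x)+\I(x;\ch)+\K(d)+O_{B,p}(1).
\]
\end{thm}

\begin{proof}
The case $B(x)=\perp$ is as in Theorem~\ref{cons}. Otherwise let $y=B(x)$ and $k=\max\{0,\,d+\K(y)-1\}$. Since $d+\K(y)=\ceil{-\log Bp(y)}$, we have $Bp(y)\le2^{-k}$. A shortest program for $y$ reveals both $y$ and $\K(y)$, so together with a program for $d$ it determines $(y,k)$. Hence $\K(y,k|\ch)\le\K(y)+\K(d)+O(1)$. It follows that $d-\K(d)\le k-\K(y,k|\ch)+O(1)$, and Proposition~\ref{code} applies.
\end{proof}

\begin{thm}\label{tight}
There are a limit computable $B$ and a computable probability measure $p$ with the following property. For every integer $c\ge2$ there is a string $x$ such that $d=\dd_{Bp}(B(x))$ satisfies $2^c-O(\log c)\le d\le2^{c+1}$ and
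\[
d\ge\dd_p(x)+\I(x;\ch)+c-O(\log c).
\]
In particular, \eqref{main} fails for this $B$ and $p$, and the term $\K(d)$ in Theorem~\ref{general} cannot be replaced by $(1-\varepsilon)\K(d)$ for any $\varepsilon>0$.
\end{thm}

\begin{proof}
Let $p(x)=4^{-\|x\|}$ for $x\neq\perp$; the total mass is $\sum_{n\ge1}2^{-n}=1$. For each $n\ge1$, list the $n$-bit strings lexicographically as $x_1,\dots,x_{2^n}$. Call $x_j$ \emph{compressible} if $2^{-\K(x_j|\ch)}\ge 2/(nj)$. Put $B(x_j)=0^n$ if $x_1,\dots,x_{j-1}$ are all compressible, and $B(x_j)=\perp$ otherwise.

We check that $B$ is limit computable. Compressibility is $\ch$-enumerable, and hence so is the set $A=\{x:B(x)\ne\perp\}$. By Post's theorem (see~\cite{Soare87}), every $\ch$-enumerable set has the form $\{x:\exists u\,\forall v\,R(x,u,v)\}$ with $R$ recursive. Fix such an $R$ for $A$. On input $x$, for $u=0,1,2,\dots$, the machine prints $0^{\|x\|}$ and searches for a $v$ such that $R(x,u,v)$ fails. If it finds one, it erases the output and passes to the next $u$. The output settles on $0^{\|x\|}$ when $x\in A$, and changes forever otherwise.

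Now let $n=2^c$. Since $\sum_{j\le2^n}1/j>n/2$, Kraft's inequality $\sum_z2^{-\K(z|\ch)}\le1$ shows that some $n$-bit string is not compressible. Let $x=x_j$ be the first one. The preimage of $0^n$ is exactly $\{x_1,\dots,x_j\}$, so $B(x)=0^n$ and $Bp(0^n)=j4^{-n}$. Therefore
\begin{align*}
d&=\ceil{2n-\log j}-\K(0^n),\\
\dd_p(x)+\I(x;\ch)&=2n-\K(x|\ch)<2n-\log j-c+1.
\end{align*}
The stated bounds follow from $0\le\log j\le n$ and $\K(0^n)=O(\log c)$. The last sentence of the theorem follows because $B$ and $p$ do not depend on $c$, and $\K(d)\le c+O(\log c)$.
\end{proof}

\end{document}
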